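# THE PRICE OF MONOTONE REJECTION FOR APPROXIMATELY EXCHANGEABLE COSTS, WITH AN APPLICATION TO AGGREGATED DEFERRED ACCEPTANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galichon, Hsieh, and Sylvestre showed that a firm with an exchangeable convex cost rejects more when more is available. They used this to prove the convergence of a deferred acceptance algorithm for divisible goods. We determine how far the two results extend when the exchange inequality holds only up to an additive error $\epsilon$. Consider $n\ge 8$ goods, with quantities, prices and marginal costs bounded by one, and let $\epsilon$ be small in terms of $n$. In the worst case, the profit that must be given up to make rejections monotone in capacities is $n\sqrt\epsilon$, up to absolute constants. Under a fixed modulus of strong convexity, it is of order $n\epsilon^{2/3}$. The algorithm does much better: with any number $n$ of pairs of types, it converges to a matching whose equilibrium gap is at most $n\epsilon$, and a gap of $(n-1)\epsilon$ can occur.

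**Keywords**: monotone comparative statics, approximate substitutes, exchangeable functions, Q-order, non-transferable utility matching, deferred acceptance.

**JEL Classification**: C61, C78

## 1. Introduction

Goods are substitutes when an option that has been turned down stays turned down as other options become available. For divisible goods, consider a firm with cost $c$, facing prices $p$ and capacities $\bar q$. Its rejected quantities are

$$r(p,\bar q)=\bar q-\arg\max_{0\le q\le \bar q}\{p^\top q-c(q)\}.\tag{1.1}$$

Galichon, Hsieh, and Sylvestre (2023), henceforth GHS, prove that $r(p,\bar q)$ increases with $\bar q$, in a set order that they call the Q-order, when $c$ is convex and *exchangeable*. This is their dual counterpart of Topkis' theorem. As in Hatfield and Milgrom (2005), the monotonicity of rejections is then used to show that deferred acceptance reaches an equilibrium.

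An estimated cost will rarely be exactly exchangeable, and the duality of GHS already allows for errors. It turns an additive error $\epsilon$ in the exchange inequality into the same error in the submodularity of $c^*$. Topkis' theorem also tolerates errors: in dimension $n$, monotone choices remain available at a loss of $n\epsilon$ (remark 2.2). One would therefore expect the dual theorem to hold with a loss that is linear in $\epsilon$.

We show that it does not. Normalize quantities, prices and marginal costs to be bounded by one. For $n\ge8$ and small enough $\epsilon$, we construct an $\epsilon$-exchangeable convex cost for which every monotone rejection rule loses a constant times $n\sqrt\epsilon$. A loss of $3n\sqrt\epsilon$ is always achievable, so the example is sharp in both $n$ and $\epsilon$. Strong convexity raises the exponent from $1/2$ to $2/3$, and no further. The bound also applies to set-valued rules that increase in the Q-order.

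Our second result is that the deferred acceptance algorithm of GHS does not inherit this loss. Run without modification on approximately exchangeable preferences, it converges to a matching whose equilibrium gap is at most $n\epsilon$, where $n$ is the number of pairs of types. The factor $n$ cannot be lowered below $n-1$. The errors do not accumulate from round to round, even when there are infinitely many rounds. By the first result, this accuracy cannot in general be obtained by replacing the preferences with nearby substitutable ones.

**Notations.** Vectors are ordered coordinatewise, $[a,b]$ is an order interval, and $x^+,x^-$ are the positive and negative parts of $x$. We write $e_i$ for the unit vectors, $\mathbf 1$ for their sum, $\mathbf 1_S$ for the indicator vector of $S$, and $|\cdot|$ for the Euclidean norm. The Legendre transform of $f$ is $f^*$. A function $f$ is *$\epsilon$-submodular* if $f(z\vee z')+f(z\wedge z')\le f(z)+f(z')+\epsilon$ for all $z,z'$. Results of GHS are numbered as in their April 2023 version.

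## 2. Approximate monotone comparative statics

### 2.1. Approximately exchangeable functions

**Definition 1.** A function $c$ is *$\epsilon$-exchangeable* if for all $q,q'\in\operatorname{dom}c$ and $\delta_1\in[0,(q-q')^+]$ there is $\delta_2\in[0,(q-q')^-]$ such that

$$c(q-\delta_1+\delta_2)+c(q'+\delta_1-\delta_2)\le c(q)+c(q')+\epsilon.\tag{2.1}$$

For $\epsilon=0$ this is exchangeability. For $\epsilon>0$ it is definition 8 of GHS, applied to a single function and all coordinates, with a weak inequality. The two new bundles in (2.1) lie in $[q\wedge q',q\vee q']$ and have sum $q+q'$. The property is therefore preserved by restriction to a box and by addition of a separable convex function.

For sets, $X\le_QY$ means that for all $x\in X$, $y\in Y$ and $\delta_1\in[0,(x-y)^+]$ there is $\delta_2\in[0,(x-y)^-]$ with $x-\delta_1+\delta_2\in X$ and $y+\delta_1-\delta_2\in Y$. Theorem 3 of GHS shows that if $c$ is closed, proper, convex and exchangeable, then $\bar q\le\bar q'$ implies $r(p,\bar q)\le_Qr(p,\bar q')$. We measure the failure of this conclusion in units of profit.

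**Definition 2.** A *monotone rejection rule* is a nondecreasing map $R:[0,1]^n\to[0,1]^n$ with $R(\bar q)\le\bar q$. Given a cost $c$ on $[0,1]^n$ and a price $p$, let $u(q)=p^\top q-c(q)$. The *loss* of $R$ is

$$\sup_{\bar q\in[0,1]^n}\Big\{\max_{0\le q\le\bar q}u(q)-u(\bar q-R(\bar q))\Big\}.$$

We denote by $\ell(c,p)$ the infimum of the loss over all such rules.

**Remark 2.1.** Allowing Q-increasing correspondences with nonempty compact values would not lower the loss. Indeed, let $X\le_QY$ have lexicographically largest elements $x$ and $y$. If $x\not\le y$, an exchange with $\delta_1=(x-y)^+$ gives $d\ne0$ with $x-d\in X$ and $y+d\in Y$. One of $d$ and $-d$ is lexicographically positive, a contradiction. Lexicographic maxima thus form a monotone selection. In particular, the theorem of GHS gives $\ell(c,p)=0$ when $c$ is continuous, convex and exchangeable.

**Remark 2.2.** For comparison, consider Topkis' setting. Let $(\varphi_a)$ be continuous functions on $[0,1]^n$, indexed by a finite partially ordered set, such that

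$$\varphi_a(x\wedge y)+\varphi_b(x\vee y)\le\varphi_a(x)+\varphi_b(y)+\epsilon\qquad\text{for }a\le b.$$

Pick minimizers $x_a$ and put $z_b=\bigvee_{a\le b}x_a$, which increases with $b$. Joining any point with an $x_a$, $a\le b$, raises $\varphi_b$ by at most $\epsilon$. Since $z_b$ is the join of $x_b$ and at most $n$ other minimizers, it minimizes $\varphi_b$ up to $n\epsilon$.

### 2.2. The price of monotone rejection

Let $\epsilon>0$ and $0\le\kappa\le1/2$. Let $\mathcal C_n(\epsilon,\kappa)$ be the class of $\epsilon$-exchangeable functions $c:[0,1]^n\to\mathbb R$ that are 1-Lipschitz for the $\ell_1$ norm and such that $c-\frac\kappa2|\cdot|^2$ is convex. Define

$$\Lambda_n(\epsilon,\kappa)=\sup\big\{\ell(c,p):c\in\mathcal C_n(\epsilon,\kappa),\ p\in[-1,1]^n\big\},$$

$$\omega(\epsilon,\kappa)=\min\{\epsilon^{1/2},\ \epsilon^{2/3}\kappa^{-1/3}\},\qquad\text{with }\omega(\epsilon,0)=\epsilon^{1/2}.$$

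**Theorem 1.** *There is an absolute constant $a_0>0$ such that the following hold for every $\kappa\in[0,1/2]$.*

1. *For all $n\ge1$ and $\epsilon>0$, we have $\Lambda_n(\epsilon,\kappa)\le3n\,\omega(\epsilon,\kappa)$.*
2. *For all $n\ge8$ and $0<\epsilon\le\epsilon_n$, where $\epsilon_n>0$ depends only on $n$, we have $\Lambda_n(\epsilon,\kappa)\ge a_0n\,\omega(\epsilon,\kappa)$.*

The two parts are proved in appendices A and B. For $n=8$, the lower bound uses only ten capacity vectors. We do not know whether eight goods are needed.

**Example 1** (The counting behind the lower bound). Take four goods and ten situations, indexed by the four triples and six pairs $S\subset\{1,2,3,4\}$. In a triple $S$, the firm wants to produce at least two units in total of the goods in $S$. In a pair $S$, it wants to produce at most one unit in total of the goods outside $S$. Suppose that monotonicity requires $q_i^S\le q_i^{S\setminus\{i\}}$ for each triple $S$ and each $i\in S$. Adding these twelve inequalities gives $8\le6$.

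Appendix B realizes this conflict with units of size $\eta$, and uses the capacities of four more goods to select the situation. The conflict costs a profit of order $\eta$. Substitutability is violated by a quantity of order $\eta$, but only over a price interval of length $4\eta$. The error $\epsilon$ is thus of order $\eta^2$.

**Remark 2.3.** The lower bound also covers randomized rules whose expected rejections are monotone, because the expected rule does at least as well by concavity. It covers approximately monotone rules too. Suppose $R(\bar q)\le R(\bar q')+\zeta\mathbf 1$ whenever $\bar q\le\bar q'$. Then the coordinatewise supremum of $R$ over $[0,\bar q]$ is monotone and loses at most $2n\zeta$ more.

If $c'$ is within uniform distance $d$ of $c$, a rule with zero loss for $c'$ loses at most $2d$ for $c$. Applying remark 2.1 to the cost built in appendix B, we obtain the following.

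**Corollary 1.** *For $n\ge8$ and $0<\epsilon\le\epsilon_n$, some $c\in\mathcal C_n(\epsilon,0)$ is at uniform distance at least $a_0n\sqrt\epsilon/2$ from every continuous convex exchangeable function on $[0,1]^n$.*

Example 1 uses situations that cannot be compared with one another. Along a decreasing sequence of capacities the loss is linear, even if the firm does not know the future capacities.

**Proposition 1.** *Let $c$ be continuous, convex and $\epsilon$-exchangeable on $[0,1]^n$, and let $\mathbf 1\ge\bar q^0\ge\bar q^1\ge\dots\ge0$. At a fixed price, choose $r^k\in[0,\bar q^k]$ to maximize $u(\bar q^k-r^k)$, subject to $r^k\le r^{k-1}$ when $k\ge1$. Then, for every $k$, the bundle $\bar q^k-r^k$ maximizes $u$ on $[0,\bar q^k]$ up to $n\epsilon$.*

The proof is given in appendix C.

## 3. An application to NTU matching

### 3.1. Approximate equilibrium matchings

Let $\mathcal X$ and $\mathcal Y$ be finite sets of types, and index the pairs $xy$ by $i=1,\dots,n$. The two sides have initial preferences $\alpha,\gamma\in\mathbb R^n$ and welfare functions $G,H$ in the sense of GHS. Thus $G^*$ and $H^*$ are closed convex functions whose domains are compact and have least element $0$. We choose the unit of mass so that both domains lie in $[0,1]^n$.

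A generalized equilibrium matching is a triple $(\mu,U,V)$ with $\max\{U-\alpha,V-\gamma\}=0$ and $\mu\in\partial G(U)\cap\partial H(V)$. We keep the first condition exact and measure the failure of the second.

**Definition 3.** The *equilibrium gap* of $\mu$ is

$$\Gamma(\mu)=\inf_{U,V}\ \max\big\{G(U)+G^*(\mu)-\mu^\top U,\ \ H(V)+H^*(\mu)-\mu^\top V\big\},$$

where $U,V\in\mathbb R^n$ satisfy $\max\{U-\alpha,V-\gamma\}=0$.

The two terms are the welfare gains that each side could obtain by choosing afresh at the utilities $U$ and $V$.

### 3.2. Accuracy of deferred acceptance

We recall algorithm 1 of GHS. Start from $\mu^{A,0}=\mathbf 1$ and $\mu^{T,-1}=0$. For $k\ge0$, the proposal, disposal and update phases are

$$\begin{aligned}
\mu^{P,k}&\in\arg\max\{\mu^\top\alpha-G^*(\mu):\ \mu^{T,k-1}\le\mu\le\mu^{A,k}\},\\
\mu^{T,k}&\in\arg\max\{\mu^\top\gamma-H^*(\mu):\ 0\le\mu\le\mu^{P,k}\},\\
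\mu^{A,k+1}&=\mu^{A,k}-(\mu^{P,k}-\mu^{T,k}).
\end{aligned}$$

**Theorem 2.** *Let $G,H$ be welfare functions as above, with $G^*$ and $H^*$ $\epsilon$-exchangeable for some $\epsilon\ge0$. Then the algorithm is well defined. For every choice of maximizers, the whole sequence $(\mu^{P,k})$ converges, and its limit $\mu$ satisfies*

$$\Gamma(\mu)\le n\epsilon.$$

*For every $n\ge1$ and $\epsilon>0$, there are such a market and a run of the algorithm with $\Gamma(\mu)\ge(n-1)\epsilon$.*

The proof is given in appendix C. No Lipschitz assumption is needed.

### 3.3. Links with the literature

For divisible goods, exact substitutes are studied by Milgrom and Strulovici (2009), Chen and Li (2024), and GHS. Alkan and Gale (2003) run deferred acceptance from choice functions, under a persistence assumption that implies monotone rejections. Theorems 1 and 2 separate their approach from that of GHS when substitutability is only approximate. Representing a firm by a fixed choice function with monotone rejections may cost order $\sqrt\epsilon$. The algorithm of GHS, whose proposals depend on the previous round, loses only order $\epsilon$.

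The closest work on approximate substitutes that we know of concerns other outcomes. Roughgarden, Talgam-Cohen, and Vondrák (2017) show that guarantees for welfare maximization with indivisible goods can break down for valuations that are pointwise close to gross substitutes. Karande and Devanur (2007) obtain positive results for market equilibrium with divisible goods and budgets. Whether an approximate inequality forces proximity to an exact solution was studied for convexity by Hyers and Ulam (1952), and for submodular set functions by Chierichetti, Dasgupta, and Kumar (2020). In both cases the distance is linear in $\epsilon$ once the dimension is fixed, unlike in corollary 1. We know of no earlier bound on the price of monotone rejection.

Three ingredients of our proofs are borrowed. Lemma 1 is a case of theorem 5 of GHS. The averaging over prices in appendix A is the usual smoothing device of random utility theory. The maxima in (B.1) are modeled on product-mix bids with unequal trade-offs, as in Baldwin, Klemperer, and Lock (2024).

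## Appendix A. Proof of the upper bound

In this appendix and in section B.4, we set

$$\eta=\max\{\epsilon^{1/2},(\epsilon\kappa)^{1/3}\},\qquad\text{so that}\qquad\omega(\epsilon,\kappa)=\epsilon/\eta.\tag{A.1}$$

*Proof of theorem 1, part 1.* Let $c\in\mathcal C_n(\epsilon,\kappa)$ and $p\in[-1,1]^n$. For $z\in\mathbb R^n$, put

$$h(z,\bar q)=\min_{0\le r\le\bar q}\{z^\top r+c(\bar q-r)\}.$$

We first show that for $\bar q\le\bar q'$ and $z'=z+\eta e_i$,

$$h(z',\bar q)+h(z,\bar q')\le h(z,\bar q)+h(z',\bar q')+\epsilon.\tag{A.2}$$

Let $r$ and $r'$ attain the two minima on the right. If $r_i\le r_i'$, using the same vectors on the left proves (A.2).

Otherwise let $q=\bar q-r$ and $q'=\bar q'-r'$, so that $q_i'-q_i\ge r_i-r_i'>0$. Apply (2.1) to the pair $(q',q)$ with $\delta_1=(r_i-r_i')e_i$, and write $d=\delta_1-\delta_2$. Both $q+d$ and $q'-d$ lie in $[q\wedge q',q\vee q']\subseteq[0,\bar q']$. Moreover $q+d\le\bar q$, because $d\le r$. Hence $r-d$ and $r'+d$ are feasible for the two minima on the left. Since $d_i=r_i-r_i'$, we have

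$$z'^\top(r-d)+z^\top(r'+d)=z^\top r+z'^\top r',$$

and (A.2) follows.

The function $h(\cdot,\bar q)$ is concave and Lipschitz. For almost every $z$, its gradient is the unique minimizer. Let $\bar r(\bar q)\in[0,\bar q]$ be the average of this gradient over $z\in p+[0,\eta]^n$. Integrating first in $z_i$ and using (A.2) gives

$$\bar r_i(\bar q)\le\bar r_i(\bar q')+\epsilon/\eta\qquad\text{whenever }\bar q\le\bar q'.\tag{A.3}$$

Let $q^z$ and $q^p$ be optimal in $[0,\bar q]$ at the prices $z$ and $p$. Optimality of $q^z$ and convexity of $c-\frac\kappa2|\cdot|^2$ give

$$u(q^p)-u(q^z)\le(z-p)^\top(q^z-q^p)-\frac\kappa2|q^z-q^p|^2\le n\min\Big\{\eta,\frac{\eta^2}{2\kappa}\Big\}\le\frac{n\epsilon}{\eta}.$$

The last step holds because $\eta^2=\epsilon$ or $\eta^3=\epsilon\kappa$. By concavity of $u$, rejecting $\bar r(\bar q)$ loses at most $n\epsilon/\eta$.

Finally, let $R_i(\bar q)$ be the supremum of $\bar r_i$ over $[0,\bar q]$. This is a monotone rejection rule, and (A.3) gives $0\le R_i-\bar r_i\le\epsilon/\eta$. As $u$ is 2-Lipschitz for the $\ell_1$ norm, the loss of $R$ is at most $3n\epsilon/\eta$. ∎

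## Appendix B. Proof of the lower bound

We construct an indirect profit function and pass to the cost by duality. For completeness, we prove the direction of the duality of GHS that we need.

**Lemma 1.** *Let $F$ be continuous, convex and $\epsilon$-submodular on a compact box $K$. Then $F^*(q)=\max_{z\in K}\{z^\top q-F(z)\}$ is $\epsilon$-exchangeable.*

*Proof.* Fix $q,q'$ and $\delta_1$. By the minimax theorem, the minimum over $\delta_2$ of the left side of (2.1) equals

$$\max_{z,z'\in K}\ \min_{\delta_2\in[0,(q-q')^-]}\big\{z^\top q+z'^\top q'+(z'-z)^\top(\delta_1-\delta_2)-F(z)-F(z')\big\}.$$

Given $z,z'$, take $(\delta_2)_i=(q_i-q_i')^-$ if $z_i'>z_i$, and $(\delta_2)_i=0$ otherwise. Then

$$(z_i'-z_i)(\delta_1-\delta_2)_i\le(z_i'-z_i)^+(q_i-q_i')\qquad\text{for each }i.$$

The expression in braces is therefore at most

$$(z\vee z')^\top q+(z\wedge z')^\top q'-F(z\vee z')-F(z\wedge z')+\epsilon\le F^*(q)+F^*(q')+\epsilon.\qquad∎$$

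### B.1. The profit function

We begin with one block of eight goods, whose prices are $(x,t)\in[-1,1]^4\times[-1,1]^4$. For $S\subseteq\{1,2,3,4\}$, define

$$w_S(x)=\begin{cases}0&\text{if }|S|=4,\\ \sum_{i\in S}x_i-\min_{i\in S}x_i&\text{if }|S|=3,\\ \max_{i\notin S}x_i&\text{if }|S|=2,\\ \sum_{i=1}^4x_i&\text{if }|S|\le1.\end{cases}$$

A maximum of nondecreasing affine functions of distinct variables is convex and submodular, and so is the opposite of a minimum of such functions. Each $w_S$ is thus convex and submodular. It vanishes at $0$, and its partial derivatives lie in $[0,1]$.

Fix a smooth function $\theta$ with $0\le\theta'\le3$, equal to $0$ on $(-\infty,-\frac14]$ and to $1$ on $[\frac14,\infty)$. Put

$$W(x,t)=\sum_S\pi_S(t)w_S(x),\qquad\pi_S(t)=\prod_{i\in S}\theta(t_i)\prod_{i\notin S}(1-\theta(t_i)).$$

Let $0<\eta\le1/8$, and let $\zeta$ be uniformly distributed on $[-\frac12,\frac12]$. For each ordering $(i,j,k,l)$ of $\{1,2,3,4\}$, define

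$$\begin{aligned}
B^+_{ijkl}(x,t)&=\mathbb E\max\{\eta(x_i-1),\ x_j,\ t_i-\zeta,\ t_l-\tfrac12\},\\
B^-_{ijkl}(x,t)&=-\mathbb E\min\{\eta(x_i+1),\ x_l,\ t_i-\zeta,\ t_j+\tfrac12,\ t_k+\tfrac12\}.
\end{aligned}\tag{B.1}$$

Let $B$ be three times the sum of these 48 functions. It is convex and submodular, and its partial derivatives are at most $144$ in absolute value. With an absolute constant $L\ge1$ chosen in lemma 2, set

$$\Phi(x,t)=\eta W(x,t)+B(x,t)+\eta L|x|^2+1200|t|^2-\sum_{i<j}t_it_j.$$

Now take $m$ blocks. Write $x=(x^1,\dots,x^m)$ and $t=(t^1,\dots,t^m)$, and number the coordinates of each vector from $1$ to $4m$. On $K=[-1,1]^{8m}$, define

$$F(x,t)=\sum_{b=1}^m\Phi(x^b,t^b)-2\eta\sum_{i\ne j}x_i\,\theta(t_j).\tag{B.2}$$

The last sum runs over all ordered pairs of distinct indices, whether or not they are in the same block.

Below, $\eta\le\eta_m$, where $\eta_m\in(0,1/8]$ is sufficiently small and depends only on $m$. In particular, all partial derivatives of $F$ are then at most $D=3000$ in absolute value.

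### B.2. Convexity and approximate submodularity

**Lemma 2.** *For a suitable absolute constant $L$ and all $\eta\le\eta_m$, the function $F$ is convex on $K$.*

*Proof.* If $w$ is smooth and convex, the Hessian of $\pi_S(t)w(x)$ is the sum of the positive semidefinite block $\pi_S\nabla^2w$ and of terms bounded by an absolute multiple of $\sup|w|+\sup|\nabla w|$. Mollifying the $w_S$ and passing to the limit, we find an absolute constant $L_0\ge0$ such that $W+L_0(|x|^2+|t|^2)$ is convex on $[-1,1]^8$.

By Young's inequality, the second derivative of the last term of (B.2) in a direction $(\xi,\tau)$ is at least $-\eta(2|\xi|^2+C_m|\tau|^2)$, with $C_m$ depending only on $m$. The Hessian of $1200|t|^2-\sum_{i<j}t_it_j$ is at least $2397$ times the identity. It suffices to take $L=L_0+1$ and $\eta_m(2L_0+C_m)\le2397$. ∎

**Lemma 3.** *For $\eta\le\eta_m$, the function $F$ is $8\eta^2$-submodular on $K$.*

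*Proof.* We bound the mixed derivatives of $F$ as distributions on the interior of $K$. Those of $B$ are nonpositive measures. For $i\ne j$, we have

$$\partial_{x_i}\partial_{x_j}F\le0,\qquad\partial_{t_i}\partial_{t_j}F\le0,\qquad\partial_{x_i}\partial_{t_j}F\le-\eta\theta'(t_j).\tag{B.3}$$

Across blocks these are immediate. Within a block, the first holds because each $w_S$ is submodular. The second holds because $\eta\,\partial_{t_i}\partial_{t_j}W\le1$ for small $\eta$. The third holds because $\partial_{x_i}\partial_{t_j}W\le\theta'(t_j)$, as the partial derivatives of the $w_S$ lie in $[0,1]$.

For the remaining derivatives, we claim that

$$\partial_{x_i}\partial_{t_i}F\le\eta\,\theta'(t_i)\,1\{|x_i|\le2\eta\}.\tag{B.4}$$

Only the term $\eta W+B$ of the block of $i$ contributes. The function $\partial_{x_i}\partial_{t_i}W$ is $\theta'(t_i)$ times a weighted average, over $S\ni i$, of the differences $\partial_iw_S-\partial_iw_{S\setminus\{i\}}$. These differences are nonpositive unless $S$ is a triple. For $S=\{i,j,k\}$, with $l$ the fourth index, the difference is

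$$1\{x_i>\min(x_j,x_k)\}-1\{x_i>x_l\},$$

and its weight is $\theta(t_j)\theta(t_k)(1-\theta(t_l))$. Hence $\partial_{x_i}\partial_{t_i}W\le\theta'(t_i)\le3$. Outside a null set, it is positive only if, for some ordering $(i,j,k,l)$,

$$|t_i|<\tfrac14,\qquad t_j,t_k>-\tfrac14,\qquad t_l<\tfrac14,\qquad x_j<x_i<x_l.\tag{B.5}$$

There are two cases in which $B$ must cancel it.

- On the open set where (B.5) holds and $x_i<-2\eta$, the number $\eta(x_i-1)\in[-2\eta,0]$ exceeds both $x_j$ and $t_l-\frac12$. There $B^+_{ijkl}=\mathbb E\max\{\eta(x_i-1),t_i-\zeta\}$. Its mixed derivative in $(x_i,t_i)$ is $-\eta$, because $|t_i-\eta(x_i-1)|<\frac12$.
- On the open set where (B.5) holds and $x_i>2\eta$, the number $\eta(x_i+1)\in[0,2\eta]$ is below $x_l$, $t_j+\frac12$ and $t_k+\frac12$. There $B^-_{ijkl}=-\mathbb E\min\{\eta(x_i+1),t_i-\zeta\}$, whose mixed derivative is again $-\eta$.

In both cases $\partial_{x_i}\partial_{t_i}B\le-3\eta$. This proves (B.4).

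Let $\chi$ be the projection of $\mathbb R$ onto $[-2\eta,2\eta]$, and put

$$N(x,t)=\eta\sum_i\chi(x_i)\Big(\theta(t_i)-\sum_{j\ne i}\theta(t_j)\Big).$$

By (B.3) and (B.4), all mixed derivatives of the continuous function $F-N$ are nonpositive. So $F-N$ is submodular, and it remains to treat $N$.

Given $z=(x,t)$ and $z'=(x',t')$, write $a_i=\chi(x_i)-\chi(x_i')$ and $b_i=\theta(t_i)-\theta(t_i')$. Then $N(z\vee z')+N(z\wedge z')-N(z)-N(z')$ equals

$$\eta\sum_ia_i^+\Big(b_i^--\sum_{j\ne i}b_j^-\Big)+\eta\sum_ia_i^-\Big(b_i^+-\sum_{j\ne i}b_j^+\Big).$$

In a list of nonnegative numbers, at most one can exceed the sum of the others. Each of the two sums therefore has at most one positive term. Since $|a_i|\le4\eta$ and $|b_i|\le1$, the total is at most $8\eta^2$. ∎

The bound in lemma 3 does not depend on $m$. This is the source of the full factor $n$ in theorem 1.

### B.3. The conflicting capacities

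Let $s=1/(24L)$. Write bundles as $v=(g,y)\in\mathbb R^{4m}\times\mathbb R^{4m}$, and consider the profit $\Pi(v)=\mathbf 1^\top y-F^*(v)$.

**Lemma 4.** *For $\eta\le\eta_m$, there is a family of $10^m$ capacity vectors $\bar v^\sigma\in[-D,D]^{8m}$ with the following property. Suppose that each $v^\sigma$ maximizes $\Pi$ on $[-D\mathbf 1,\bar v^\sigma]$ up to $\delta$, and that $\bar v^{\sigma'}\le\bar v^\sigma$ implies $\bar v^{\sigma'}-v^{\sigma'}\le\bar v^\sigma-v^\sigma$. Then $\delta\ge ms\eta/10$.*

*Proof.* **Step 1: ten situations in one block.** Let $\mathcal N$ consist of the four triples and the six pairs in $\{1,2,3,4\}$. Define

$$\begin{aligned}
t^S&=\tfrac78\mathbf 1_S-\tfrac34\mathbf 1_{S^c},& x^S&=-s\mathbf 1_S&&\text{if }|S|=3,\\
t^S&=\tfrac34\mathbf 1_S-\tfrac78\mathbf 1_{S^c},& x^S&=s\mathbf 1_{S^c}&&\text{if }|S|=2.
\end{aligned}$$

We check that $B(x^S,t^S)=B(0,t^S)$. At both points, the first two entries in each line of (B.1) lie in $[-\frac14,\frac14]$. Each other entry is at least $\frac14$ if its index is in $S$, and at most $-\frac14$ if not.

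It follows that $B^+_{ijkl}$ takes the same value at both points if $i$ or $l$ is in $S$. Otherwise $S=\{j,k\}$ and $x^S_j=0$, so $B^+_{ijkl}$ vanishes at both points. Likewise, $B^-_{ijkl}$ takes the same value at both points if one of $i,j,k$ is outside $S$. Otherwise $S=\{i,j,k\}$ and $x_l^S=0$, so it vanishes at both points.

Next, $W(\cdot,t^S)=w_S$. The value $w_S(x^S)$ is $-2s$ for a triple and $s$ for a pair, and $\sum_S|x^S|^2=24s^2$. Therefore

$$\sum_{S\in\mathcal N}\big[\Phi(x^S,t^S)-\Phi(0,t^S)\big]=\eta(-8s+6s+24Ls^2)=-s\eta.\tag{B.6}$$

**Step 2: summing over the blocks.** For $\sigma=(S_1,\dots,S_m)\in\mathcal N^m$, let $x^\sigma=(x^{S_b})_b$ and $t^\sigma=(t^{S_b})_b$. Write $\sigma\to_i\sigma'$ if $\sigma'$ is obtained by deleting the index $i$ from one of the triples of $\sigma$.

The entry $x_i^\sigma$ is $-s$ if an arrow labelled $i$ leaves $\sigma$, it is $s$ if one enters $\sigma$, and it is $0$ otherwise. There is at most one such arrow. Hence, for any vectors $g^\sigma\in\mathbb R^{4m}$,

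$$\sum_\sigma(x^\sigma)^\top g^\sigma=s\sum_{\sigma\to_i\sigma'}\big(g_i^{\sigma'}-g_i^\sigma\big).\tag{B.7}$$

The number $\sum_{j\ne i}\theta(t_j^\sigma)$ is the same at both ends of an arrow labelled $i$. By (B.7), the last term of (B.2) sums to zero over the points $(x^\sigma,t^\sigma)$. With (B.6), this gives

$$\sum_\sigma\big[F(x^\sigma,t^\sigma)-F(0,t^\sigma)\big]=-m\,10^{m-1}s\eta.\tag{B.8}$$

**Step 3: the capacities.** For each $S\in\mathcal N$, choose a subgradient $\bar y^S$ of $\Phi(0,\cdot)$ at $t^S$. Since $W(0,\cdot)=0$, we have $|\bar y_j^S-2400\,t_j^S|\le147$ for each $j$. If $S$ is a triple and $i\in S$, then $t^S-t^{S\setminus\{i\}}\ge\frac18\mathbf 1$. As $2400/8>2\cdot147$, we get $\bar y^S\ge\bar y^{S\setminus\{i\}}$.

Put $\bar y^\sigma=(\bar y^{S_b})_b$ and $\bar v^\sigma=(D\mathbf 1,\bar y^\sigma)$. Then $\sigma\to_i\sigma'$ implies $\bar v^{\sigma'}\le\bar v^\sigma$.

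The vector $\bar y^\sigma$ is a subgradient of $F(0,\cdot)$ at $t^\sigma$. Since $(0,t^\sigma)$ is interior to $K$, it extends to a subgradient $(\hat g^\sigma,\bar y^\sigma)$ of $F$ at that point (Rockafellar 1970, theorem 23.9). This bundle lies in $[-D\mathbf 1,\bar v^\sigma]$, and its profit is $(\mathbf 1-t^\sigma)^\top\bar y^\sigma+F(0,t^\sigma)$.

**Step 4: the loss.** Write $v^\sigma=(g^\sigma,y^\sigma)$. Near-optimality and the definition of $F^*$ give

$$(\mathbf 1-t^\sigma)^\top\bar y^\sigma+F(0,t^\sigma)-\delta\ \le\ \Pi(v^\sigma)\ \le\ (\mathbf 1-t^\sigma)^\top y^\sigma-(x^\sigma)^\top g^\sigma+F(x^\sigma,t^\sigma).$$

Since $y^\sigma\le\bar y^\sigma$ and $t^\sigma\le\mathbf 1$, we obtain

$$(x^\sigma)^\top g^\sigma\le F(x^\sigma,t^\sigma)-F(0,t^\sigma)+\delta.$$

The first $4m$ capacities do not depend on $\sigma$. Monotonicity of rejections therefore gives $g^{\sigma'}\ge g^\sigma$ along every arrow, so the sum in (B.7) is nonnegative. Summing the last inequality over $\sigma$ and using (B.8) yields $0\le-m10^{m-1}s\eta+10^m\delta$. ∎

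### B.4. Normalization

*Proof of theorem 1, part 2.* Let $m=\lfloor n/8\rfloor\ge n/16$ and $\epsilon_n=\eta_m^3$. For $\epsilon\le\epsilon_n$, the number $\eta$ of (A.1) is at most $\epsilon^{1/3}\le\eta_m$. Set

$$\beta=\frac{s}{40D},\qquad\lambda=\frac{\beta\epsilon}{8\eta^2}\le1.$$

For $q\in[0,1]^n$, let $v(q)$ have coordinates $2Dq_i/\lambda-D$, $i\le8m$. Define

$$c(q)=\frac{\lambda}{4D}F^*(v(q))+\frac\kappa2|q|^2.$$

Let $p_i=1/2$ for $4m<i\le8m$, and $p_i=0$ otherwise.

The function $F^*$ is convex and 1-Lipschitz for the $\ell_1$ norm, so $c$ has Lipschitz constant at most $\frac12+\kappa\le1$. By lemmas 1–3, $F^*$ is $8\eta^2$-exchangeable. Hence $c$ satisfies (2.1) with error $2\lambda\eta^2/D\le\epsilon$, taking $\delta_2=0$ on the coordinates beyond $8m$. Thus $c\in\mathcal C_n(\epsilon,\kappa)$. Up to an additive constant, the profit is

$$u(q)=\frac\lambda{4D}\Pi(v(q))-\frac\kappa2|q|^2.$$

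Define capacities $\bar q^\sigma$ by $v(\bar q^\sigma)=\bar v^\sigma$ and $\bar q_i^\sigma=0$ for $i>8m$. Their coordinates lie in $[0,\lambda]$, so $0\le\frac\kappa2|q|^2\le4m\kappa\lambda^2$ on each $[0,\bar q^\sigma]$. A monotone rule with loss $\ell$ then gives a family as in lemma 4, with $\delta=\frac{4D}\lambda(\ell+4m\kappa\lambda^2)$. It follows that

$$\ell\ge m\lambda(\beta\eta-4\kappa\lambda).$$

Since $\epsilon\kappa\le\eta^3$, we have $4\kappa\lambda\le\beta\eta/2$. Therefore

$$\ell(c,p)\ge\frac{m\lambda\beta\eta}{2}=\frac{m\beta^2}{16}\cdot\frac\epsilon\eta\ge\frac{\beta^2}{256}\,n\,\omega(\epsilon,\kappa).$$

The constant $a_0=\beta^2/256$ is absolute. ∎

## Appendix C. Accuracy of the algorithm

The next lemma charges one exchange to each coordinate, whatever the number of rounds.

**Lemma 5.** *Let $u:[0,1]^n\to\mathbb R\cup\{-\infty\}$ be concave, with $-u$ $\epsilon$-exchangeable. For $l=0,\dots,k$, let $x^l$ maximize $u$ on a box $[a^l,b^l]\subseteq[0,1]^n$, with $u(x^l)$ finite. Assume that*

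$$a^l\le x^{l-1}\quad\text{and}\quad b^l\le b^{l-1}\qquad\text{for }l\ge1.$$

*Call $i$ free at time $l$ if $x_i^l>a_i^l$ or $a_i^l=0$. Let $J$ be the set of coordinates that are free at some time $l\le k$. Then $u(y)\le u(x^k)+n\epsilon$ for every $y\in[0,b^k]$ such that $y_i\ge x_i^k$ for all $i\notin J$.*

*Proof.* We may assume that $u(y)$ is finite. For $i\in J$, let $l_i\le k$ be the last time at which $i$ is free, and put $l_i=-1$ for $i\notin J$. If $j$ is not free at a time $l\ge1$, then $x_j^l=a_j^l\le x_j^{l-1}$. Consequently,

$$x_j^k\le x_j^l\qquad\text{whenever }\max(l_j,0)\le l\le k.\tag{C.1}$$

Relabel the coordinates so that $l_1\le\dots\le l_n$. We modify $y$ in $n$ steps, each of which lowers $u(y)$ by at most $\epsilon$. After step $i$, we will have $y\in[0,b^k]$ and $y_j\ge x_j^k$ for all $j\le i$.

At step $i$, do nothing if $y_i\ge x_i^k$. This covers the coordinates outside $J$, which come first. Otherwise let $l=l_i\ge0$. By (C.1), $x_i^l\ge x_i^k>y_i\ge0$. Since $i$ is free at time $l$, it follows that $x_i^l>a_i^l$.

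Apply (2.1) to $(x^l,y)$ with $\delta_1=(x_i^k-y_i)e_i$. This gives $\delta_2\in[0,(y-x^l)^+]$ such that $x'=x^l-\delta_1+\delta_2$ and $y'=y+\delta_1-\delta_2$ satisfy

$$u(x')+u(y')\ge u(x^l)+u(y)-\epsilon.$$

We have $x'\le x^l\vee y\le b^l$, and $x_j'\ge x_j^l\ge a_j^l$ for $j\ne i$. As $x_i^l>a_i^l$, an initial part of the segment from $x^l$ to $x'$ lies in $[a^l,b^l]$. Optimality of $x^l$ and concavity give $u(x')\le u(x^l)$. Hence $u(y')\ge u(y)-\epsilon$.

Furthermore, $y_i'=x_i^k$ and $y'\in[0,b^k]$. For $j<i$ we have $l_j\le l$, so (C.1) gives $y_j'\ge\min(y_j,x_j^l)\ge x_j^k$. We replace $y$ by $y'$.

After step $n$ we have $y\in[x^k,b^k]\subseteq[a^k,b^k]$, and so $u(y)\le u(x^k)$. ∎

*Proof of proposition 1.* Apply lemma 5 with $x^l=\bar q^l-r^l$, $b^l=\bar q^l$, $a^0=0$, and $a^l=(\bar q^l-r^{l-1})^+\le x^{l-1}$ for $l\ge1$. Every coordinate is free at time $0$. ∎

*Proof of theorem 2.* Write $u(\nu)=\nu^\top\alpha-G^*(\nu)$ and $v(\nu)=\nu^\top\gamma-H^*(\nu)$.

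**The algorithm is well defined and converges.** Taking $q'=0$ in (2.1) shows that if $q\in\operatorname{dom}G^*$, then $[0,q]\subseteq\operatorname{dom}G^*$. Suppose that round $k$ is defined. Then $0\le\mu^{T,k}\le\mu^{P,k}$ and $\mu^{T,k}\le\mu^{A,k+1}$, so $\mu^{T,k}$ is a feasible point with finite value for the next proposal problem. The point $0$ plays the same role in the first proposal problem and in every disposal problem. Maximizers exist by upper semicontinuity.

The sequence $\mu^{A,k}$ is nonnegative and nonincreasing. So is $\mu^{A,k}-\mu^{P,k}$, because

$$\mu^{A,k+1}-\mu^{P,k+1}\le\mu^{A,k+1}-\mu^{T,k}=\mu^{A,k}-\mu^{P,k}.$$

Hence $\mu^{P,k}$ converges to some $\mu$, and $\mu\le\mu^{A,k}$ for all $k$. By the update phase, $\mu^{T,k}\to\mu$ as well. Let $S$ be the set of coordinates $i$ such that $\mu_i^{T,k}<\mu_i^{P,k}$ for some $k$. For $i\notin S$, we have $\mu_i^{A,k}=1$ at every round.

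**The proposing side.** Let $\nu\in\operatorname{dom}G^*$ satisfy $\nu_i\le\mu_i$ for $i\in S$. Then $\nu\le\mu^{A,k}$ for all $k$. Apply lemma 5 with $x^l=\mu^{P,l}$, $a^l=\mu^{T,l-1}$ and $b^l=\mu^{A,l}$. All coordinates are free at time $0$, so $u(\nu)\le u(\mu^{P,k})+n\epsilon$. By upper semicontinuity,

$$u(\nu)\le u(\mu)+n\epsilon.\tag{C.2}$$

**The disposing side.** Definition 1 is invariant under the reflection $q\mapsto\mathbf 1-q$, as one sees by swapping the two bundles. We may thus apply lemma 5 to $x\mapsto v(\mathbf 1-x)$, with $x^l=\mathbf 1-\mu^{T,l}$, $a^l=\mathbf 1-\mu^{P,l}$ and $b^l=\mathbf 1$. The condition $a^l\le x^{l-1}$ is the constraint $\mu^{P,l}\ge\mu^{T,l-1}$. For large $k$ we have $S\subseteq J$.

Let $\nu\in\operatorname{dom}H^*$ satisfy $\nu_i\le\mu_i$ for $i\notin S$, and let $0<\lambda<1$. For large $k$, we have $\lambda\nu_i\le\mu_i^{T,k}$ for all $i\notin S$. Concavity and the lemma give

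$$\lambda v(\nu)+(1-\lambda)v(0)\le v(\lambda\nu)\le v(\mu^{T,k})+n\epsilon.$$

Letting $k\to\infty$ and then $\lambda\to1$, we obtain

$$v(\nu)\le v(\mu)+n\epsilon.\tag{C.3}$$

**The gap.** Let $\tau$ range over the nonnegative vectors supported on $S$. The set $\operatorname{dom}G^*$ is compact and convex, and $u$ is concave and upper semicontinuous on it. By the minimax theorem of Sion (1958) and (C.2),

$$\inf_\tau\{G(\alpha-\tau)+\tau^\top\mu\}=\max_{\nu\in\operatorname{dom}G^*}\ \inf_\tau\{u(\nu)+\tau^\top(\mu-\nu)\}\le u(\mu)+n\epsilon.$$

With $U=\alpha-\tau$, this reads $\inf_\tau\{G(U)+G^*(\mu)-\mu^\top U\}\le n\epsilon$. Inequality (C.3) gives the same bound for $H$ and $V=\gamma-\tau'$, where $\tau'\ge0$ is supported outside $S$. The supports of $\tau$ and $\tau'$ are disjoint, so $\max\{U-\alpha,V-\gamma\}=0$. This proves $\Gamma(\mu)\le n\epsilon$.

**Sharpness.** Let $G(U)=\max\{0,U_1,\dots,U_n\}$, so that $G^*$ is the indicator function of $\{\nu\ge0:\mathbf 1^\top\nu\le1\}$. It is exchangeable: in (2.1), take $\delta_2$ of total mass $\min\{\mathbf 1^\top\delta_1,\mathbf 1^\top(q-q')^-\}$. The total masses of the two new bundles then lie between those of $q$ and $q'$. Choose $\alpha_1>\dots>\alpha_n\ge n\epsilon$.

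Let $H^*(\nu)=\epsilon\max_i\nu_i$ on $[0,1]^n$, and let $\gamma=\epsilon\mathbf 1$. Write $M\le1$ for the largest coordinate of $q\vee q'$. The left side of (2.1) is at most $2\epsilon M$, while $H^*(q)+H^*(q')\ge\epsilon M$. So $H^*$ is $\epsilon$-exchangeable.

The function $v$ vanishes on every segment $[0,e_i]$. There is therefore a run in which $e_1,\dots,e_n$ are proposed in turn and each is rejected entirely. Its limit is $\mu=0$. Take any $U,V$ with $\max\{U-\alpha,V-\gamma\}=0$. If $U_i=\alpha_i$ for some $i$, then $G(U)\ge n\epsilon$. Otherwise $V=\gamma$, and $H(V)\ge v(\mathbf 1)=(n-1)\epsilon$. Since $G^*(0)=H^*(0)=0$, we conclude that $\Gamma(0)\ge(n-1)\epsilon$. ∎
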